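\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}

\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\VG}{\textsc{Vertex Geography}}
\newcommand{\EG}{\textsc{Edge Geography}}
\newcommand{\MR}{\textsc{NimG-MR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Complexity of Mis\`ere \VG{} and \MR{} on Bipartite Graphs.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renault and Schmidt proved that mis\`ere \VG{} is \textsc{pspace}-complete on planar undirected graphs of maximum degree $5$, and that mis\`ere \MR{} is \textsc{pspace}-hard. They left both games open on bipartite graphs. We settle the two questions. Mis\`ere \VG{} is \textsc{pspace}-complete on induced subgraphs of the square grid with maximum degree $3$ and arbitrarily large girth, and also on cubic $3$-connected planar bipartite graphs. Mis\`ere \MR{} with weights written in binary is \textsc{exptime}-complete on bipartite graphs. It therefore has no polynomial-time algorithm, although the normal version has one on the same graphs.
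\begin{center}\textbf{Keywords.} Geography, Nim on Graphs, Mis\`ere Play, Bipartite Graphs, Complexity.\end{center}
\end{abstract}

\section{Background and definitions}

In an impartial game, a player who has no move is said to be \emph{stuck}. A stuck player loses in normal convention and wins in mis\`ere convention. The outcome of a position is $\Nc$ when the player to move can force a win, and $\Pc$ otherwise. We write $o^+$ for the normal outcome and $o^-$ for the mis\`ere outcome. By the complexity of a game we mean that of computing the outcome of a given position. Graphs are finite, simple and undirected unless we say otherwise.

A position $(G,u)$ of \VG{} consists of a graph or directed graph $G$ and a token on the vertex $u$. A move takes the token along an edge, or an outgoing arc, and deletes the vertex it has left. In \EG{} the edge is deleted instead of the vertex.

A position $(G,u,w)$ of \MR{} (``Move then Remove''), a game of Stockman~\cite{Stockman}, consists of a graph $G$, a pointer on the vertex $u$, and a weight function $w:V(G)\to\Nb$. A vertex of weight $0$ is \emph{empty}. A move takes the pointer to a non-empty neighbour and lowers the weight of that neighbour by any positive amount. Weights are written in binary.

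On a bipartite graph, the player who moves from a given vertex is always the same. We say that this player \emph{controls} the vertex. So a mis\`ere game is won by the player who controls the vertex where it ends. The letters $A$ (she) and $B$ (he) denote the two players in either order.

We use three results on normal play. Lichtenstein and Sipser~\cite{LS}, strengthening a theorem of Schaefer~\cite{Schaefer}, proved that \VG{} is \textsc{pspace}-complete on planar bipartite directed graphs in which each vertex meets at most three arcs. Fraenkel, Scheinerman and Ullman~\cite{FSU} proved that an undirected \VG{} position $(G,u)$ has outcome $\Nc$ exactly when every maximum matching of $G$ covers $u$. They also proved that \EG{} is polynomial on undirected bipartite graphs.

Mis\`ere play was studied by Renault and Schmidt~\cite{RS}. They showed that \VG{} is then \textsc{pspace}-complete on planar undirected graphs of maximum degree $5$. Starting from a result of Burke and George~\cite{BG} on normal play, they also showed that mis\`ere \MR{} is \textsc{pspace}-hard. Their gadgets contain odd cycles, and they close their paper with the bipartite case of these two games as open problems. To our knowledge, neither has been solved since. Hardness on undirected bipartite graphs is known for related problems in normal play: Grundy values of \VG{} (Burke, Ferland and Teng~\cite{BFT}), and variants with two tokens or with heights (Fox and Geissler~\cite{FG}, Tennenhouse and Yoshiwatari~\cite{TY}).

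We solve both problems. In Section~\ref{sec:geo} we prove that mis\`ere \VG{} is \textsc{pspace}-complete on planar bipartite graphs, and we lower the degree bound to $3$. In Section~\ref{sec:nim} we prove that mis\`ere \MR{} is \textsc{exptime}-complete on bipartite graphs, which improves the lower bound of~\cite{RS} even for general graphs.

\section{Complexity results for mis\`ere \textsc{Geography} on bipartite graphs}\label{sec:geo}

Table~\ref{tab:geo} compares the results of this section, marked with a star, with the earlier ones.

\begin{table}[!h]
\centering\small
\begin{tabular}{|p{6.1cm}|c|c|}
\hline
 & Normal & Mis\`ere\\ \hline
Planar, degree at most $5$ & Polynomial & \textsc{pspace}-complete\\ \hline
Induced subgraph of the grid, degree at most $3$, girth at least $g$ & Polynomial & \textsc{pspace}-complete (*)\\ \hline
Cubic, $3$-connected, planar, bipartite & Always $\Nc$ & \textsc{pspace}-complete (*)\\ \hline
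Bipartite, degree at most $3$, no two vertices of degree $3$ adjacent & Polynomial & Polynomial (*)\\ \hline
\end{tabular}
\caption{Undirected \VG{} on four classes of graphs.}\label{tab:geo}
\end{table}

Each move deletes a vertex, so all these problems lie in \textsc{pspace}. For hardness we start from a directed position $(D,u_0)$ as in the theorem of Lichtenstein and Sipser. We may assume that $D$ is connected and that $u_0$ has an outgoing arc. We may also assume that in-degrees are at most $2$, since a vertex of in-degree $3$ is a sink and can be split into three sinks.

As in \cite{BG,RS,BFT}, we replace each arc by an undirected gadget. We do this twice, so we first list what the gadgets must achieve. Let $G$ be a bipartite graph containing $V(D)$, in which the two ends of each arc of $D$ have different controllers. For each arc $a=(u,v)$, let $\Gamma_a\subseteq V(G)\setminus V(D)$ contain exactly one neighbour of $u$, exactly one neighbour of $v$, and no neighbour of another vertex of $D$. The sets $\Gamma_a$ are pairwise disjoint.

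A position is \emph{regular} if, for some directed path $u_0\dots u_k$ of $D$, the token is on $u_k$ and the deleted vertices are $u_0,\dots,u_{k-1}$ together with some vertices from the gadgets of the arcs of this path. If $k\geq1$, these must include the neighbour of $u_k$ in the last gadget.

\begin{lemma}\label{lem:sim}
Assume that the following hold in mis\`ere play in every regular position, where $u$ is the vertex holding the token.
\begin{enumerate}[(C1)]
\item The player to move is not stuck, and loses unless the move enters the gadget of an arc leaving $u$.
\item Entering the gadget of an arc $(u,v)$ loses if $v$ is deleted.
\item If the gadget of an arc $(u,v)$ is entered and $v$ is present, then each player has a strategy that either wins or brings the token through this gadget to $v$.
\end{enumerate}
Then $o^-(G,u_0)=o^+(D,u_0)$.
\end{lemma}
\begin{proof}
A regular position corresponds to the position of $D$ reached along $u_0\dots u_k$, with the same player to move. Let $A$ be the winner of $(D,u_0)$ in normal play. On her turn she enters the gadget of the arc chosen by her strategy in $D$. On his turn, by (C1) and (C2), $B$ loses unless he enters the gadget of a legal move of $D$. In both cases (C3) lets $A$ win or reach the next regular position. As $D$ is finite, she eventually wins.
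\end{proof}

Our first gadget is an even cycle in which a full turn ends differently in the two directions. A \emph{valve} consists of an \emph{entrance} $s$ and an \emph{exit} $t$, joined by two internally disjoint paths of odd lengths at least $3$, called its \emph{sides}. On each side, a leaf is attached to the neighbour of $s$ (Figure~\ref{fig:gadgets}, left). Each of $s$ and $t$ has one neighbour outside the valve, and the other vertices have none. As in~\cite{RS}, a leaf gives a losing move to a player who would otherwise win by being stuck. A gadget is \emph{intact} if none of its vertices has been visited.

\begin{figure}[!h]
\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.7pt},n/.style={inner sep=1.5pt,font=\small}]
\node[v,label=above:$s$] (s) at (0,0) {};
\node[v,label=above:$t$] (t) at (3,0) {};
\node[v] (a1) at (1,.6) {}; \node[v] (a2) at (2,.6) {};
\node[v] (b1) at (1,-.6) {}; \node[v] (b2) at (2,-.6) {};
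\node[v] (la) at (1,1.3) {}; \node[v] (lb) at (1,-1.3) {};
\draw (s)--(a1)--(a2)--(t)--(b2)--(b1)--(s) (a1)--(la) (b1)--(lb);
\draw[dashed] (s)--(-.9,0) (t)--(3.9,0);
\begin{scope}[xshift=8cm,yshift=-.3cm]
\node[n] (z) at (0,0) {$z$};
\node[n] (r1) at (90:1.3) {$r_1$}; \node[n] (m12) at (150:1.3) {$m_{12}$};
\node[n] (r2) at (210:1.3) {$r_2$}; \node[n] (m23) at (270:1.3) {$m_{23}$};
\node[n] (r3) at (330:1.3) {$r_3$}; \node[n] (m13) at (30:1.3) {$m_{13}$};
\node[n] (y1) at (90:2.3) {$y_1$}; \node[n] (y2) at (210:2.4) {$y_2$};
\node[n] (y3) at (330:2.4) {$y_3$};
\draw (r1)--(m12)--(r2)--(m23)--(r3)--(m13)--(r1) (z)--(m12) (z)--(m23) (z)--(m13);
\draw[dashed] (r1)--(y1) (r2)--(y2) (r3)--(y3);
\end{scope}
\end{tikzpicture}
\caption{A valve and an inflated vertex.}\label{fig:gadgets}
\end{figure}

\begin{lemma}\label{lem:valve}
Consider an intact valve in which $A$ controls $s$ and $B$ controls $t$.
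\begin{enumerate}[(i)]
\item If the token enters at $t$, then $A$ can win inside the valve.
\item If the token enters at $s$ and the outer neighbour of $t$ is present, then $B$ can bring the token to that neighbour, and he loses if he does not.
\end{enumerate}
\end{lemma}
\begin{proof}
On each side, $B$ controls the neighbour of $s$, while $A$ controls the leaf and the neighbour of $t$. In particular $B$ loses if he moves to a leaf.

(i) Unless $B$ takes a leaf, the token runs along one side to $s$. There $A$ takes the other side. Unless $B$ takes a leaf, the token runs to the neighbour of $t$, where $A$ is stuck and wins.

(ii) The only choice of $A$ is that of a side. Unless $B$ takes the leaf, the token reaches $t$, where he can leave. If he takes the other side instead, the token runs to the neighbour of $s$, and he has to take its leaf.
\end{proof}

\begin{theorem}\label{thm:grid}
For every fixed $g$, mis\`ere \VG{} is \textsc{pspace}-complete on induced subgraphs of the square grid with maximum degree $3$ and girth at least $g$. In particular, it is \textsc{pspace}-complete on planar bipartite graphs of maximum degree $3$.
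\end{theorem}
\begin{proof}
Replace each arc $a=(u,v)$ of $D$ by two vertices $s_a,t_a$, an edge $us_a$, two parallel edges $s_at_a$ and an edge $t_av$. Attach pendant vertices to the vertices of $D$ until they all have degree $3$. This gives a planar multigraph $K$ with degrees $1$ and $3$. Colour $V(D)$ by the bipartition of $D$. Give $s_a$ the colour of $u$, give $t_a$ the colour of $v$, and give each pendant vertex the colour opposite to that of its neighbour.

Subdivide every edge of $K$ into a path of length at least $3$, in any way for which the colouring extends to a bipartition. For each arc $a=(u,v)$, attach two leaves so that the paths from $s_a$ to $t_a$ form a valve with entrance $s_a$. Attach a third leaf to the neighbour $z_a$ of $v$ on the path from $t_a$. Call the result $G$, and let $\Gamma_a$ be the set of vertices created for $a$.

We check the conditions of Lemma~\ref{lem:sim}. In a regular position, let the token be on $u$, controlled by $A$. At most one of the three neighbours of $u$ is deleted, so $A$ has a move. A pendant path has odd length, so she loses by entering it. If she enters the gadget of an arc pointing to $u$, then $B$ declines the leaf, and the token reaches the exit of a valve whose entrance he controls. He wins by Lemma~\ref{lem:valve}(i). This proves (C1).

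Suppose she enters $\Gamma_a$ with $a=(u,v)$. By Lemma~\ref{lem:valve}(ii), $B$ can bring the token to $z_a$, and loses otherwise. The vertex $z_a$ is controlled by $A$. If $v$ is deleted, she has to take the leaf and loses. If $v$ is present, she can move to $v$, and her only other move loses. This proves (C2) and (C3).

It remains to choose the subdivision inside the grid. A planar graph of maximum degree at most $4$ can be drawn in polynomial time in a grid of polynomial size, with internally disjoint grid paths as edges~\cite{TT}. Draw $K$ in this way, subdividing parallel edges if needed, and scale the drawing by $5$.

Around a vertex of degree $3$, placed at the origin, the edges form a T. Say that its bar is horizontal and its stem points upwards. At most two of the three edges need a leaf next to this vertex, and we want the stem to need none. If the stem needs one, then by symmetry the left edge does not. In that case replace the segment from $(0,0)$ to $(2,0)$ by the route $(0,0),(0,-2),(2,-2),(2,0)$. The left edge is now the stem.

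Scale again by $g+10$. The drawing is now an induced subgraph of the grid, and we make the chessboard colouring agree with the colouring of $K$. At a pendant vertex of the wrong colour, shorten the edge by one unit. At a vertex of degree $3$ of the wrong colour, with coordinates chosen as before, replace the segment from $(0,0)$ to $(0,3)$ by the route $(1,0),(1,3),(0,3)$. This moves the vertex to $(1,0)$. Finally, put each required leaf just below the bar. The graph remains induced, and its girth is at least $g$.
\end{proof}

This reduction relies on leaves and on small cuts. We now show that the game stays hard without them. A \emph{Barnette graph} is a cubic, $3$-connected, planar, bipartite graph. Such a graph has a perfect matching, so in normal play the first player wins from every vertex.

To \emph{inflate} a vertex with neighbours $y_1,y_2,y_3$, replace it by a cube with one vertex removed (Figure~\ref{fig:gadgets}, right). The new vertices are three \emph{ports} $r_1,r_2,r_3$, three \emph{middle vertices} $m_{12},m_{13},m_{23}$ and a \emph{centre} $z$. The port $r_i$ is adjacent to $y_i$, and $m_{ij}$ is adjacent to $r_i$, $r_j$ and $z$. The ports and the centre have the colour of the old vertex.

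Inflation turns a Barnette graph into a Barnette graph. Only $3$-connectivity needs an argument, and for cubic graphs it is equivalent to $3$-edge-connectivity. An edge cut with one side contained in the seven new vertices is a cut of the cube. For any other cut, move the seven vertices to a side that contains at least two ports. This does not enlarge the cut, and it yields a cut of the old graph.

A passage through an inflated vertex may leave a remainder that is useful later. Suppose that $B$ controls the ports, so that $A$ controls $y_1,y_2,y_3$. We call $y_i$ \emph{armed} if $A$ could move from $y_i$ to $r_i$ and then win inside what remains of the seven vertices.

\begin{lemma}\label{lem:cube}
Suppose the token moves from $y_1$ to the port $r_1$ of an intact inflated vertex whose ports $B$ controls.
\begin{enumerate}[(i)]
\item $B$ can ensure that he wins or that the token leaves with all seven vertices deleted.
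\item If $y_3$ is present, $A$ can ensure that the token leaves either to $y_2$, with $y_3$ armed, or to $y_3$, with $y_2$ armed or $r_2$ deleted.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) $B$ plays $m_{12}$. If $A$ plays $z$, he forces the sequence $m_{13},r_3,m_{23},r_2$. If she plays $r_2$, he plays $m_{23}$, she plays $r_3$ or $z$, he plays $m_{13}$, and she has to play the other of $r_3$ and $z$. In all cases $B$ is to move from the seventh vertex, where he is stuck or leaves.

(ii) The table gives a strategy for $A$, whose moves are underlined, against all choices of $B$. He is never stuck, even if $y_2$ is deleted.
\[
\begin{array}{l|l}
\text{Moves after } r_1 & \text{Remainder}\\ \hline
m_{12},\ \underline{r_2},\ y_2 & \text{the cycle } r_3\,m_{13}\,z\,m_{23}\\
m_{12},\ \underline{r_2},\ m_{23},\ \underline{z},\ m_{13},\ \underline{r_3},\ y_3 & \text{nothing}\\
m_{13},\ \underline{z},\ m_{12},\ \underline{r_2},\ y_2 & \text{the edge } r_3\,m_{23}\\
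m_{13},\ \underline{z},\ m_{12},\ \underline{r_2},\ m_{23},\ \underline{r_3},\ y_3 & \text{nothing}\\
m_{13},\ \underline{z},\ m_{23},\ \underline{r_3},\ y_3 & \text{the edge } r_2\,m_{12}
\end{array}
\]
If $A$ later enters a remaining cycle or edge at its port, then exactly four or two moves are made in all, and she is stuck. So the corresponding $y_i$ is armed.
\end{proof}

A \emph{trap} is built from a vertex by three inflations. First inflate the vertex, and name the ports $p_1,p_2,p_3$, the middle vertices $q_{12},q_{13},q_{23}$ and the centre $c$. Then inflate $q_{12}$ and $q_{23}$, obtaining sets $Z_{12}$ and $Z_{23}$ of seven vertices each. This single gadget will replace both the leaves and the valves.

\begin{lemma}\label{lem:trap}
Consider an intact trap in which $A$ controls $p_1,p_2,p_3$ and $c$.
\begin{enumerate}[(i)]
\item If the token enters at $p_1$, then $A$ can win inside the trap.
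\item Suppose the token enters at $p_2$ and the outer neighbours of $p_1$ and $p_3$ are present. Then $A$ can make it leave through $p_1$. Moreover, $B$ can ensure that he wins or that it leaves through $p_1$ or $p_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Whenever $A$ enters $Z_{12}$ or $Z_{23}$ in the strategies below, she applies Lemma~\ref{lem:cube}(ii) with the stated triple $(y_1,y_2,y_3)$.

(i) She enters $Z_{12}$ with $(p_1,c,p_2)$. Suppose the token leaves to $c$, so that $p_2$ is armed. She plays $q_{13}$, and $B$ has to play $p_3$. She enters $Z_{23}$ with $(p_3,c,p_2)$. Since $c$ is deleted, the token leaves to $p_2$, and she wins in $Z_{12}$.

Suppose instead that the token leaves $Z_{12}$ to $p_2$. She enters $Z_{23}$ with $(p_2,c,p_3)$. If the token leaves to $c$, she plays $q_{13}$, and $B$ has to play the armed vertex $p_3$. If it leaves to $p_3$, she plays $q_{13}$, and $B$ has to play $c$. In each of $Z_{12}$ and $Z_{23}$, the neighbour of $c$ is now deleted or gives her a winning move. So she has a winning move or is stuck, and she wins in both cases.

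(ii) $A$ enters $Z_{12}$ with $(p_2,c,p_1)$. If the token leaves to $p_1$, she is done. If it leaves to $c$, she enters $Z_{23}$ with $(c,p_2,p_3)$, and it leaves to $p_3$. She then plays $q_{13}$, and $B$ has to play $p_1$.

For the second claim, $B$ applies Lemma~\ref{lem:cube}(i) in $Z_{12}$ and $Z_{23}$, and moves from $q_{13}$ to $c$ if $c$ is present. We must show that $A$ does not get stuck in the trap. This cannot happen in $Z_{12}$, in $Z_{23}$, or at any $p_i$. If the token reaches $c$, it does so from $p_2$ by one of the routes
\[
Z_{12};\qquad Z_{23};\qquad Z_{12},\,p_1,\,q_{13};\qquad Z_{23},\,p_3,\,q_{13}.
\]
Each route leaves one of $Z_{12}$ and $Z_{23}$ intact, so she is not stuck at $c$ either.
\end{proof}

\begin{theorem}\label{thm:barnette}
Mis\`ere \VG{} is \textsc{pspace}-complete on cubic $3$-connected planar bipartite graphs.
\end{theorem}
\begin{proof}
We first place a subdivision of $D$ in a Barnette graph. Let $K$ be obtained from $D$ by replacing each arc with an undirected path of length $5$. Add edges to $K$ to get a simple plane triangulation $K^+$. The barycentric subdivision of $K^+$ is a simple triangulation with even degrees, so its dual $G_0$ is a Barnette graph. Each vertex $v$ of $K^+$ gives a facial cycle $C_v$ of $G_0$, and these cycles are disjoint. Each edge $vv'$ of $K^+$ gives two edges of $G_0$, which join two consecutive vertices of $C_v$ to two consecutive vertices of $C_{v'}$.

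For each edge of $K$, select one of its two edges in $G_0$. In each $C_v$, select a minimal subpath containing the ends of the selected edges. The union $F_0$ is a subdivision of $K$. We can make the selections respect the bipartition of $D$. For each $v\in V(D)$, fix an edge of $K$ at $v$, and select for it the edge of $G_0$ whose end on $C_v$ has the required colour. This end represents $v$. If $v$ has degree $3$, choose the subpath in which it lies between the two other ends. The choices do not conflict, since no two vertices of $D$ are adjacent in $K$.

Next inflate each vertex that has degree $1$ or $2$ in $F_0$. In the subdivision, replace a vertex of degree $1$ by the port on its edge. Replace a vertex of degree $2$ by the ports on its two edges and the middle vertex between them. If the vertex represented a vertex of $D$, one of these ports now does. Call the new subdivision $F$. Every edge outside $F$ that meets $F$ lies within an inflated vertex. By inspection, $F$ is induced and every vertex outside $F$ has at most one neighbour in $F$. Call a vertex outside $F$ a \emph{guard} if it has one.

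Each arc $a=(u,v)$ is now a path of $F$ of odd length at least $5$. Replace the vertex of this path at distance $2$ from $u$ by a trap, with $p_2$ towards $u$ and $p_1$ towards $v$. The controller of $u$ controls its ports. Let $\Gamma_a$ consist of this trap and the other inner vertices of the path. Replace also each guard by a trap with $p_1$ towards $F$. The result is a Barnette graph $G$, built in polynomial time. By Lemma~\ref{lem:trap}(i), the first player to move into the trap of a guard loses.

We check the conditions of Lemma~\ref{lem:sim}. Let the token be on $u$, controlled by $A$. She has a move, since at most one neighbour of $u$ is deleted. If she enters the gadget of an arc pointing to $u$, then $B$ follows its path. Unless she enters a guard, the token reaches the port $p_1$ of a trap that he controls, and he wins. This proves (C1).

Suppose she enters $\Gamma_a$ with $a=(u,v)$. Any step off the path enters a guard, and so does leaving the trap of $\Gamma_a$ through $p_3$. Hence, by Lemma~\ref{lem:trap}(ii), each player can either win or bring the token to the neighbour of $v$ in $\Gamma_a$. There $A$ is to move. She has to enter a guard, unless $v$ is present and she moves to it. This proves (C2) and (C3).
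\end{proof}

The degree bound cannot be lowered, because on a graph of maximum degree $2$ every move after the first is forced. One may still ask whether the vertices of degree $3$ in Theorem~\ref{thm:grid} can be kept apart from each other. The next result shows that they cannot, unless $\textsc{p}=\textsc{pspace}$.

\begin{theorem}\label{thm:poly}
Mis\`ere \VG{} is solvable in polynomial time on bipartite graphs of maximum degree at most $3$ in which no two vertices of degree $3$ are adjacent.
\end{theorem}
\begin{proof}
Given $(G,u)$, let $H=G-u$. It suffices to find $o^-(H,v_0)$ for each neighbour $v_0$ of $u$, and we may assume that $v_0$ is not isolated in $H$. Let $H'$ be obtained by attaching a new leaf to each vertex of degree $1$ of $H$ other than $v_0$. We claim that mis\`ere \VG{} on $(H,v_0)$ has the same outcome as normal \EG{} on $(H',v_0)$. The latter is computed in polynomial time by~\cite{FSU}.

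Suppose both games have followed a path $v_0\dots v_k$ of $H$. If $k\geq1$ and $v_k$ has degree $1$ in $H$, the player to move wins both: he is stuck in the first, and takes the new leaf in the second. If $v_k$ is adjacent to some $v_i$ with $i\leq k-2$, then $v_i$ has degree $3$ in $G$, so $v_k$ has degree $2$. Again he wins both: he is stuck in the first, and in the second he uses the last edge at $v_i$. In all other cases the two games have the same non-empty set of moves, and each move extends the path. The claim follows by backward induction.
\end{proof}

\section{Complexity results for \MR{} on bipartite graphs}\label{sec:nim}

We turn to the second question of Renault and Schmidt. Table~\ref{tab:nim} gives the results, with the same use of stars.

\begin{table}[!h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Normal & Mis\`ere\\ \hline
General graphs & \textsc{pspace}-hard & \textsc{exptime}-complete (*)\\ \hline
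Bipartite graphs & Polynomial (*) & \textsc{exptime}-complete (*)\\ \hline
Bipartite, weights at most $1$ & Polynomial & \textsc{pspace}-complete (*)\\ \hline
\end{tabular}
\caption{\MR{} on graphs without loops.}\label{tab:nim}
\end{table}

With weight $0$ on the starting vertex and weight $1$ elsewhere, \MR{} is \VG{}. With weights at most $1$, a play has at most $|V(G)|$ moves. So the previous section has the following consequence.

\begin{corollary}
Mis\`ere \MR{} with weights at most $1$ is \textsc{pspace}-complete on each of the classes of Theorems~\ref{thm:grid} and~\ref{thm:barnette}.
\end{corollary}

In normal play, large weights add no difficulty on bipartite graphs. This is an easy consequence of the matching criterion, and we include it for comparison.

\begin{theorem}\label{thm:normal}
Normal \MR{} is solvable in polynomial time on bipartite graphs.
\end{theorem}
\begin{proof}
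Consider the restricted game in which each move lowers a weight by exactly $1$. The two players lower the weights of disjoint sets of vertices. Hence the winner of the restricted game also wins the full game, by treating each move of the opponent as a decrease by $1$.

The restricted game from $(G,u,w)$ is \VG{} on the graph in which each vertex $v$ is replaced by $w(v)$ non-adjacent twins, with one more twin of $u$ holding the token. By~\cite{FSU}, its outcome is $\Nc$ exactly when removing this extra twin lowers the matching number. Both matching numbers are values of maximum flows across $G$ with the numbers of twins as vertex capacities, so they can be computed in polynomial time.
\end{proof}

In mis\`ere play, large weights can record an exponentially long computation. We use an intermediate game, which we call a \emph{budget game}. Each player has finitely many \emph{counters}, initially $0$. For a set $S$ of counters, $n(S)$ is the sum of their values. Each player also has \emph{rules} of the form
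\[
n(S)\leq n(T)+c,
\]
where $S$ is a set of this player's counters, $T$ is a set of the opponent's counters, and $c\in\{0,1\}$. A move adds a positive integer to one of the mover's counters, and must leave all the mover's rules true. A player who cannot move loses. Note that a move never breaks a rule of the opponent.

\begin{lemma}\label{lem:budget}
Let $L$ be a language in \textsc{exptime}. From a word $x$ one can compute in polynomial time a budget game and a positive integer $N$, in binary, such that no counter ever exceeds $N$, and the first player wins if and only if $x\in L$.
\end{lemma}
\begin{proof}
By Chandra, Kozen and Stockmeyer~\cite{CKS}, $L$ is accepted by a one-tape alternating Turing machine in polynomial space. By adding a clock, we may assume that all its computation paths halt. A configuration without successor accepts if its state is universal, and rejects if it is existential. Let $I(q,i,\sigma)$ be the set of transitions available in state $q$ when the head reads $\sigma$ in cell $i$. A transition is a triple $(q',i',\sigma')$ giving the new state, the new head position and the symbol written in cell $i$.

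The first player has a counter for each $a=(q,i,\sigma,J)$, where $J=I(q,i,\sigma)$ if $q$ is universal, and $J$ is any one-element subset of $I(q,i,\sigma)$ otherwise. The second player has a counter $(a,\delta)$ for each such $a$ and each $\delta\in J$. In the rules below, a dot stands for summation over all values.
\begin{enumerate}[(R1)]
\item For each $a$, the second player has the rule $n(a,\cdot)\leq n(a)$.
\item For each $(q,i)$, the first player has the rule
\[n(q,i,\cdot,\cdot)\leq n\bigl(\cdot,(q,i,\cdot)\bigr)+c,\]
where $c=1$ exactly for the initial state and head position.
\item For each $(i,\sigma)$, the first player has the rule
\[n(\cdot,i,\sigma,\cdot)\leq n\bigl((\cdot,i,\cdot,\cdot),(\cdot,\cdot,\sigma)\bigr)+c,\]
where $c=1$ exactly when cell $i$ initially holds $\sigma$.
\end{enumerate}

The \emph{slack} of a rule is its right side minus its left side. At each turn of the first player, the slacks describe a configuration. They are $1$ for the rule (R2) of its state and head position, $1$ for the rules (R3) of its tape contents, and $0$ for all other rules. This is true at the start. When it is true, her legal moves consist in adding exactly $1$ to a counter $a=(q,i,\sigma,J)$ that agrees with the configuration. The legal replies consist in adding exactly $1$ to a counter $(a,\delta)$, and the slacks then describe the successor under $\delta$.

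So the first player chooses the existential transitions and the second chooses the universal ones. She wins exactly when the machine accepts. No configuration is repeated, so we can take for $N$ the number of configurations.
\end{proof}

The idea of the reduction is as follows. The players run the budget game on a complete bipartite graph, where the value of a counter is the weight removed from a vertex. As in the games of Stockmeyer and Chandra~\cite{SC}, an illegal move is possible but can be punished. Here a player may challenge a rule of the opponent. This confines the play to the two sides of that rule, and the challenger can outlast the opponent exactly when the rule is broken. We enforce the confinement by testing whether certain vertices have been used, an idea that goes back to the first reductions for \textsc{Geography}~\cite{Schaefer,LS}. A vertex of large weight does not disappear, so a player can always step back to it and avoid a test. We make this retreat lose, by giving both players the same total weight.

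\begin{theorem}\label{thm:exp}
Mis\`ere \MR{} with binary weights is \textsc{exptime}-complete, even on bipartite graphs.
\end{theorem}
\begin{proof}
At most $|V(G)|\prod_v(w(v)+1)$ positions can be reached, and none is repeated in a play. So backward induction takes exponential time.

For hardness, take a budget game and a bound $N$ from Lemma~\ref{lem:budget}, with rules numbered $1,\dots,m$. We may assume that $m\geq2$ and that each player has a counter. In the graph we build, a vertex \emph{belongs} to the player who moves onto it, and so it is controlled by the other player.

\medskip\noindent\emph{Heaps.}
Each counter becomes a vertex of weight $N$ belonging to its player. Let $H_0$ be the set of these vertices. For each rule $j$, say the rule $n(S)\leq n(T)+c$ of $A$, add one vertex for each player. Let $H_j$ consist of $S$, $T$ and these two vertices. Give the two vertices positive weights such that, within $H_j$, the total weight of $A$ exceeds that of $B$ by exactly $c$.

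Add one last vertex for each player, with positive weights that make the overall totals of the two players equal. All the vertices so far are called \emph{heaps}. Join every heap of one player to every heap of the other. The pointer starts on a counter of the second player. All vertices added below have weight $1$.

\medskip\noindent\emph{Marks.}
We add three kinds of vertices, called \emph{marks}. For each rule $j$, say of $A$, add
\begin{itemize}
\item a \emph{challenge} $f_j$, belonging to $B$ and adjacent to all heaps of $A$;
\item an \emph{answer} $g_j$, belonging to $A$ and adjacent to all heaps of $B$.
\end{itemize}
Join $f_j$ to the entrance, and $g_j$ to the exit, of a new valve with sides of length $3$. Thus $B$ controls the entrance. Lemma~\ref{lem:valve} applies, since $f_j$, $g_j$ and the vertices of the valve have weight $1$. Each player has exactly one of $f_j$ and $g_j$, which we call that player's \emph{flag} for $j$.

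For each $j\in\{0,\dots,m\}$ and each heap $h\notin H_j$, add
\begin{itemize}
\item a \emph{fine} $p_{h,j}$, adjacent to $h$ and belonging to the player to whom $h$ does not belong.
\end{itemize}

\noindent\emph{Probes.}
A \emph{probe} from a mark $e$ to a mark $e'$ is a cycle $e'\,a_1\,a_2\,x\,b_2\,b_1$ on $e'$ and five new vertices, together with a new path from $e$ to $x$. This path has length $1$ or $2$, whichever keeps the graph bipartite. We add a probe
\begin{itemize}
\item from each challenge, and from each fine $p_{h,0}$, to every mark of the other player;
\item from each fine $p_{h,j}$ with $j\geq1$ to every fine of the other player, and to the flag for $j$ of its own player.
\end{itemize}
This completes a bipartite position, built in polynomial time. Each player has a fine of the form $p_{h,0}$, so every mark is the target of a probe.

Call a mark \emph{valid} at a given moment if, among the targets of its probes, those of its own player are empty and those of the other player are non-empty. An answer is always valid.

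\medskip\noindent\emph{Claim.} Suppose all probes are intact apart from their marks, and a player has just moved onto a mark $e$. If $e$ is invalid, the opponent wins by entering a probe. If $e$ is valid, the opponent loses by entering any probe from or to $e$.

\smallskip
Consider first a probe from $e$ to a mark $e'$, and let $e'$ belong to $A$. If the pointer enters it, it is forced to $x$, where $A$ is to move. By symmetry she plays $a_2$, and $B$ plays $a_1$. If $e'$ is empty, she is stuck and wins. Otherwise she has to play $e'$. Then $B$ plays $b_1$, she has to play $b_2$, and he is stuck and wins. So the player to whom the target belongs wins exactly when the target is empty.

Consider now a probe with target $e$, and let $e$ belong to $A$. If $B$ enters it, say at $a_1$, then $a_2$ and $x$ are forced. Then $A$ plays $b_2$, he has to play $b_1$, and she is stuck and wins. The claim follows.

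\medskip\noindent\emph{The strategy.}
From now on, let $A$ be the winner of the budget game, whether she is the first or the second player. We show that she wins our position. She will always lower weights by exactly $1$. Until $B$ blunders, she will take only valid marks and enter no probe. A \emph{blunder} of $B$ is one of the following:
\begin{itemize}
\item entering a probe from a valid mark of $A$;
\item moving from a heap to an invalid mark;
\item moving from a heap to an answer;
\item entering a valve from a challenge and then failing to move on to its answer.
\end{itemize}
The first two lose by the claim, and the last two by Lemma~\ref{lem:valve}. For the third, note that the valve of a non-empty answer is intact, since each earlier passage through a valve will have emptied its answer.

We now follow the play as long as $B$ does not blunder. The flags of at most one rule will be emptied. So $B$ is never stuck on a heap, as he can move to his flag for another rule. Nor is he stuck on a mark, as he can enter a probe.

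\smallskip\noindent\emph{Stage 1: no mark is empty.}
Here $A$ follows her strategy in the budget game, which the weight $N$ allows. When $B$ is to move, the pointer is on a heap of $H_0$. His fines next to it are invalid, since his flags are non-empty. He cannot make legal budget moves forever, so at some point he does one of three things.
\begin{enumerate}[(a)]
\item He moves to a heap $h\notin H_0$. Then $A$ takes the valid fine $p_{h,0}$, and Stage~3 begins.
\item He moves to a heap of $H_0$ and breaks one of his rules $j$. Then $A$ takes the valid challenge $f_j$, and Stage~2 begins. From $f_j$, he either returns to a heap, or crosses the valve and takes $g_j$.
\item He takes the challenge $f_j$ of a rule $j$ of $A$. Then $A$ crosses the valve and takes $g_j$, and Stage~2 begins. From $g_j$, he has to move to a heap.
\end{enumerate}

\noindent\emph{Stage 2: the flag of $A$ for $j$ is empty, and only flags for $j$ are empty marks.}
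Let $\Delta_j$ be the weight of $A$ minus the weight of $B$ within $H_j$, and let rule $j$ be $n(S)\leq n(T)+c$. At the start of the stage,
\[
\Delta_j=n(S)-n(T)-c\geq1 \quad\text{in case (b)},
\]
\[
\Delta_j=n(T)+c-n(S)\geq0 \quad\text{in case (c)}.
\]
In case (c), $B$ is the first to move to a heap. So in both cases, as long as his moves to heaps stay in $H_j$, we have $\Delta_j\geq1$ whenever $A$ has to choose a heap. She can therefore stay in $H_j$, and she does.

Since her flag is empty, his challenges and his fines $p_{h,0}$ are invalid. His fines $p_{h,i}$ with $i\notin\{0,j\}$ are invalid because his flag for $i$ is non-empty. There is no fine $p_{h,j}$ next to a heap of $H_j$. So he has to keep moving to heaps, and eventually he moves to a heap $h\notin H_j$. Then $A$ takes the valid fine $p_{h,j}$, and Stage~3 begins.

\smallskip\noindent\emph{Stage 3: $A$ has taken a fine.}
All challenges and fines of $B$ are now invalid for good. Let $\Delta$ be the weight of $A$ minus the weight of $B$ over all heaps. Initially $\Delta=0$. So far, each move of $A$ to a heap has been followed by a move of $B$ to a heap, before her next such move and before her fine. Hence $\Delta\geq0$.

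From the fine, $B$ has to return to its heap, which gives $\Delta\geq1$. From then on $A$ moves to any non-empty heap of hers, and $B$ has to reply on a heap. Thus $\Delta\geq1$ at each of her turns, and she can always continue. The game is finite and $B$ is never stuck, so he eventually blunders, and $A$ wins.

\smallskip
The position therefore has the same winner as the budget game, and Lemma~\ref{lem:budget} completes the proof.
\end{proof}

By the time hierarchy theorem, $\textsc{p}\neq\textsc{exptime}$. So Theorems~\ref{thm:normal} and~\ref{thm:exp} separate the two conventions without any unproved assumption.

\begin{corollary}
On bipartite graphs with binary weights, \MR{} has a polynomial-time algorithm in normal convention and has none in mis\`ere convention.
\end{corollary}

\section{Conclusion.}

Odd cycles are not the source of hardness in the two games that Renault and Schmidt left open. Mis\`ere \VG{} is \textsc{pspace}-complete on planar bipartite graphs of maximum degree $3$, even on cubic $3$-connected ones. Mis\`ere \MR{} on bipartite graphs is \textsc{pspace}-complete with weights at most $1$, and \textsc{exptime}-complete with binary weights. Both differ in this respect from the ``Remove then Move'' variant of \textsc{NimG}, whose mis\`ere version is polynomial on bipartite graphs~\cite{RS}.

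The graphs of Theorem~\ref{thm:exp} are dense, and we do not know whether that theorem holds for planar graphs or for graphs of bounded degree. Its proof uses the mis\`ere convention and the absence of loops. So it does not answer the question of Burke and George~\cite{BG}, whether normal \MR{} with a loop at every vertex lies in \textsc{pspace}.

\end{document}
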